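# Combinatorial Bandits Whose Contexts Average Their Own Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

In recommendation, the context of an arm is often the average of the ratings it has produced so far. The online NeUClust algorithm of Atalar and Joe-Wong (2024) refreshes contexts from observed rewards, while rewards are in turn a function of contexts. Each play then changes what the arm pays later, an effect that per-round regret does not measure. We determine the minimax regret of this feedback loop against the best adaptive policy. Suppose $K$ of $N$ arms are played for $T$ rounds, rewards add, and each arm's unknown map from context to mean feedback is $\alpha$-Lipschitz with $\alpha<1$ and has smoothness $s\ge1$. The minimax regret is $\widetilde\Theta(N^{1-\rho}(KT)^{\rho})$, where
$$\rho=\max\Big\{\frac12,\ \frac{2\alpha}{2\alpha+1},\ \frac{\alpha}{\alpha+s(1-\alpha)}\Big\}.$$
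The exponent does not depend on the context dimension. Our algorithm does not estimate the reward function. It fits a linear recurrence to each arm's running average at doubling times and extrapolates. The same exponent in $T$ is attainable for every known Lipschitz super arm reward. If the super arm reward is symmetric and monotone but unknown, the optimal exponent is $\max\{1/2,\alpha\}$ at every smoothness.

## 1 Introduction

Contextual combinatorial bandits model tasks such as choosing $K$ users to whom a movie is recommended. In the formulation of Atalar and Joe-Wong (2024), a user's context is a vector of that user's average ratings, and the mean of the next rating is an unknown Lipschitz function of the context. The online version of their algorithm updates the contexts of the played arms from the rewards just observed. Ratings thus move the context, and the context moves later ratings. We ask **how much reward a learner must lose because of this loop.**

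**Drawbacks of per-round regret.** Their regret compares each action with the best super arm at the current contexts, which the learner itself produced. Consider an arm that always pays $1/3$, and a second arm with initial context $0$ that pays $1/4+x/2$ when its running average is $x$. Always playing the first arm has zero per-round regret. Always playing the second earns $T/2-o(T)$. We therefore use *policy regret*, which compares with the best policy run from the start.

**Challenges.** An arm's context approaches an equilibrium, but the distance after $m$ plays can be of order $m^{\alpha-1}$. Over the horizon this transient is worth $T^\alpha$, so even knowing all equilibria is not enough to lose less. To do better, the learner must predict how an arm behaves at contexts it has not reached, and the only data come from one noisy trajectory. Collecting these data also has a price: an arm that is tried $n$ times and abandoned can cost $n^\alpha$, even if its equilibrium is optimal.

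### 1.1 Related Work

Analyses of **contextual bandits** generally use per-round regret. This includes neural combinatorial bandits (Hwang, Chai, and Oh 2023), general function classes (Qin and Zhang 2026), and adaptively chosen action sets (Jin 2026).

The closest model is the **herding feedback** of Tang and Ho (2019), in which a binary vote depends on an item's quality and its average vote so far. There the feedback function is known, regret is measured in latent quality, and the bounds are gap dependent. Widening a confidence radius to cover the slow convergence of the average, as our first algorithm does, is their idea. A single scalar arm with binary rewards is a generalized urn (Hill, Lane, and Sudderth 1980). The change in its fluctuations at $\alpha=1/2$ is classical, and our lower bound uses the martingale normalization familiar from the elephant random walk (Bercu 2018). Shah, Blanchet, and Johari (2018) study a different loop, in which rewards influence who arrives next.

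Policy regret (Arora, Dekel, and Tewari 2012) in **rested bandits** is usually studied under shape restrictions. Means may be decreasing (Seznec et al. 2019), increasing and concave (Heidari, Kearns, and Roth 2016; Metelli et al. 2022), or single peaked (Lindner, Heidari, and Krause 2021). Other works assume a known power law (Cella, Pontil, and Gentile 2021) or bounded memory (Malik, Li, and Singh 2022). Our means are random, need not be monotone, and depend on all past rewards, so these results do not apply.

Our forecaster builds on the linearization of Carleman (1932) and on extrapolation by fitted recurrences (Shanks 1955). Estimating signals that nearly obey an unknown linear equation goes back to Goldenshluger and Nemirovski (1997).

### 1.2 Our Contributions

- We give an **oracle-free algorithm** with policy regret $\widetilde O(\sqrt{NKT}+N^{1-\alpha}(KT)^\alpha)$ for any unknown symmetric, monotone, Lipschitz super arm reward (Theorem 1).
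- We give an **extrapolation algorithm** that attains the exponent $\rho$ when the super arm reward is known (Theorem 2). For $s>1$ and $\alpha>1/2$, its regret is polynomially smaller than the transients.
- We prove a **lower bound** that matches in $N$, $K$ and $T$ for additive rewards, up to logarithms (Theorem 3).
- We show that the gain from smoothness **requires knowing both the super arm reward and the horizon** (Theorem 4).

## 2 Problem Formulation

We write $\|\cdot\|$ for the maximum norm and $[x]_1$ for the first coordinate of $x$. Constants $C,c>0$ depend only on the parameters $\alpha,s,d,L$ introduced below. The notation $\widetilde O$ hides such constants and powers of $\log(NT)$.

### 2.1 Bandit Setting with Self-Updating Contexts

In each of $T$ rounds the agent plays a **super arm** $S_t$, a set of $K$ of the $N$ arms. We assume $\tau:=KT/N\ge1$. Arm $i$ has an initial context $x_{i,0}\in[0,1]^d$ and a sequence of feedback vectors $y_{i,1},y_{i,2},\ldots\in[0,1]^d$. The sequences of different arms are independent. The $m$-th play of arm $i$ reveals $y_{i,m}$, whose first coordinate is the **base arm reward**, and changes the context to
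$$x_{i,m}=\frac1m\sum_{j\le m}y_{i,j}.$$

Atalar and Joe-Wong give no formula for their update. We use the running average because their contexts are average ratings. If each movie has one genre and a rating depends only on that genre's average, each genre is a copy of the case $d=1$.

For $d>1$ it matters that a play refreshes every coordinate. Otherwise regret can be linear for any $\alpha>0$. For example, let a genre appear only in round one, and let its coordinate affect all later ratings with an unknown sign. The first decision is then an irreversible guess.

### 2.2 Base Arm Reward Function

For an unknown map $h_i:[0,1]^d\to[0,1]^d$,
$$\mathbb E[y_{i,m+1}\mid y_{i,1},\dots,y_{i,m}]=h_i(x_{i,m}).$$
The conditional law is otherwise arbitrary. The dependence on $i$ accounts for an arm's static features. The mean reward of play $m+1$ is $\mu_{i,m+1}=[h_i(x_{i,m})]_1$.

**Assumption 1.** (Lipschitz Continuity) For a known $\alpha\in(0,1)$, $\|h_i(x)-h_i(x')\|\le\alpha\|x-x'\|$.

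Hence $h_i$ has a unique fixed point $x_i^*$. We call $\theta_i=[x_i^*]_1$ the **equilibrium reward**.

**Assumption 2.** (Smoothness) Fix $s\ge1$ and $L\ge1$, and let $q=\lceil s\rceil-1$. If $s>1$, the partial derivatives of $h_i$ up to order $q$ are bounded by $L$, and those of order $q$ are $(s-q)$-Hölder with constant $L$. If $s=1$, nothing further is assumed.

### 2.3 Super Arm Reward Function

The agent also observes a super arm reward, which is a function of the realized base arm rewards. Its conditional mean is $u(S,\boldsymbol\mu)$, where $\boldsymbol\mu\in[0,1]^K$ lists the current mean rewards of the arms in $S$.

**Assumption 3.** (Lipschitz Super Arm Reward) $0\le u\le BK$ and $|u(S,\boldsymbol\mu)-u(S,\boldsymbol\mu')|\le B\sum_{i\in S}|\mu_i-\mu_i'|$.

We call $u$ **additive** if it equals $\sum_{i\in S}\mu_i$. We call it **symmetric and monotone** if it depends only on the multiset of means and is nondecreasing in each.

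### 2.4 Regret Formulation

The **policy regret** is
$$\mathcal R(T)=\sup_\pi\mathbb E_\pi\sum_{t=1}^Tu(S_t,\boldsymbol\mu_t)-\mathbb E\sum_{t=1}^Tu(S_t,\boldsymbol\mu_t),$$
where $\pi$ ranges over adaptive policies that know the instance. Our upper bounds hold even against the best *schedule*, meaning a sequence of super arms chosen with knowledge of all feedback sequences.

## 3 Proposed Algorithms

In the algorithms and upper bounds we replace $\alpha$ by $\max\{\alpha,1/2\}$, which preserves Assumption 1 and the value of $\rho$. Define
$$\Lambda=\sqrt{2\log(2dNT)},\qquad \kappa=5\Lambda\log(eT),\qquad w(m)=\kappa\max\{m,1\}^{\alpha-1}.$$
Let $m_i$ be the current number of plays of arm $i$. For real $v\ge0$ put $\bar r_i(v)=[x_{i,\lfloor v\rfloor}]_1$, and abbreviate $\bar r_i=\bar r_i(m_i)$. For a super arm, let $W(S)=B\sum_{i\in S}w(m_i)$.

**Equilibrium UCB (EqUCB).** In each round, play the $K$ arms with the largest index $\min\{1,\bar r_i+w(m_i)\}$.

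**The forecaster.** Let $s>1$ and $D=d+d^2+\dots+d^q$. Fix an integer $n_0\ge1$ and set $n=4^Dn_0$. Let $\mathsf E$ be the doubling operator, $(\mathsf Ef)(v)=f(2v)$. A monic real polynomial of degree $D$ is **stable** if all its roots have modulus at most $\lambda=2^{\alpha-1}$. From an arm's first $n$ plays, the forecaster computes the following.

1. Choose a stable $Q$ and a number $c_Q$ that minimize $\sup_{n_0\le v\le2^Dn_0}|Q(\mathsf E)\bar r(v)-c_Q|$ to within $1/n$.
2. Set $\hat r=\bar r$ on $[n_0,2^Dn_0)$, and extend $\hat r$ to $[n_0,\infty)$ by the recurrence $Q(\mathsf E)\hat r=c_Q$.
3. For each $j\ge n$, let $\Pi_j$ be a best uniform approximation of $t\mapsto\hat r(je^t)$ on $[0,1]$ by a polynomial of degree at most $\lceil\log n\rceil$. Output $\hat\mu_{j+1}=\Pi_j(0)+\Pi_j'(0)$, clipped to $[0,1]$.

Step 3 differentiates the forecast cumulative reward $v\hat r(v)$.

**Explore, Extrapolate, Commit (ExEC).** The algorithm first explores by one of two rules.

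*Rule A (additive $u$).* This rule accepts and rejects arms in the manner of Bubeck, Wang, and Viswanathan (2013). Start with accepted set $\mathcal A=\emptyset$ and undecided set $\mathcal U=[N]$. Throughout, $k=K-|\mathcal A|$. In each round:

1. Let $m=\min_{i\in\mathcal A\cup\mathcal U}m_i$. If $m\ge n$, stop and *retain* $\mathcal A\cup\mathcal U$.
2. Let $\hat\theta$ be the $k$-th largest $\bar r_i$ in $\mathcal U$. Move the arms of $\mathcal U$ with $\bar r_i>\hat\theta+4w(m)$ to $\mathcal A$, and discard those with $\bar r_i<\hat\theta-4w(m)$.
3. Play $\mathcal A$ together with the $k$ least played arms of $\mathcal U$.

*Rule B (any known $u$).* An arm is *mature* if $m_i\ge n$, and a super arm is mature if all its arms are. With $\eta=10BKw(n_0)/(1-\alpha)$, in each round maximize
$$I(S)=u(S,\bar r_S)+2W(S)+\eta\,\mathbf 1\{S\text{ is not mature}\}.$$
If the maximizer is mature, stop and retain the mature arms. Otherwise play it.

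ExEC then forecasts every retained arm. For the remaining rounds it plays the schedule of retained arms with the largest forecast reward. For additive $u$ only the final play counts matter, and they can be found by dynamic programming. For general $u$ we make no claim of computational efficiency.

## 4 Regret Analysis

Let $M_{i,m}=\sum_{j\le m}(y_{i,j}-h_i(x_{i,j-1}))$. Let $\mathcal E$ be the event that $\|M_{i,m}-M_{i,j}\|\le\Lambda\sqrt{m-j}$ for all $i$ and all $0\le j<m\le T$. The Azuma–Hoeffding inequality and a union bound give $\mathbb P(\mathcal E^c)\le1/(KT)$, so $\mathcal E^c$ contributes at most $B$ to the regret. We omit the arm index when considering one arm.

**Lemma 1.** (Bound on transients) On $\mathcal E$:

- (a) For $0\le m\le T$, $\|x_m-x^*\|\le w(m)$. Hence $\bar r(m)$ and every $\mu_{j+1}$ with $m\le j\le T$ lie within $w(m)$ of $\theta$.
- (b) In any schedule, the sum of $W(S_t)$ over any $T'$ rounds is at most $3B\kappa N^{1-\alpha}(KT')^\alpha$.
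- (c) For $1\le b\le T$, $\sum_{j=1}^{T-b}|\mu_{j+b}-\mu_j|\le C\kappa b^\alpha$.

The next two lemmas show that a transient can be predicted to an accuracy finer than its size. Put
$$\epsilon=\Lambda n_0^{-1/2}+w(n_0)^s.$$

**Lemma 2.** (Hidden linear recurrence) Let $s>1$ and $n_0\le T$. On $\mathcal E$, each arm has a stable polynomial $P$, a function $f$ on $[n_0,\infty)$, and numbers $\bar\mu_{j+1}\in[0,1]$ for $j\ge n_0$, such that:

- (a) $P(\mathsf E)f$ is constant, and for $k\ge1$ the $k$-th derivative of $t\mapsto f(e^t)$ is bounded by $C^k$.
- (b) $|\bar r-f|\le C\epsilon$ on $[n_0,T]$. For integers $j\in[n_0,T]$, the numbers $\mu_{j+1}$, $\bar\mu_{j+1}$ and $f(j)+jf'(j)$ are within $C\epsilon$ of each other.
- (c) $|\bar\mu_{j+1}-\theta|\le w(n_0)$, and the sequence $\bar\mu$ has total variation at most $2w(n_0)/(1-\alpha)$.

**Lemma 3.** (Bound on forecast error) Let $s>1$. On $\mathcal E$, $|\hat\mu_{j+1}-\mu_{j+1}|\le C\epsilon\log^2n$ for all $n\le j\le T$.

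The polynomial $P$ need not be identifiable from the data. The proof shows that any stable recurrence that fits the observed window also fits the future.

**Lemma 4.** (Bound on exploration cost) Let $s>1$. On $\mathcal E$, the exploration stage can be completed, using only retained arms, to a schedule whose reward falls short of the best schedule by at most $56\kappa Nn^\alpha$ under Rule A, and by at most $CBK(\kappa Nn^\alpha+T\epsilon)$ under Rule B. If the horizon ends during exploration, the completion is empty.

The main lower bounds come from the following lemma.

**Lemma 5.** (Cost of testing arms) Let $u$ be additive, $N\ge2K$ and $1\le n\le T$. Suppose two types of arm, *plain* and *good*, have the same initial context and satisfy:

- (i) The first $m$ plays earn $m\theta-\phi_m+g_m\mathbf 1\{\text{good}\}+e_m$. Here $\theta,\phi,g$ are deterministic, and $|e_m|\le z\phi_m$ surely for some $z\le1/2$. Earnings may be counted as realized rewards or as conditional means.
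- (ii) $g$ is nondecreasing, $\phi_0=0$, and $0<\phi_m\le\phi_{m+1}\le(1+\alpha/m)\phi_m$ for $m\ge1$.
- (iii) The two laws of the first $n$ feedback vectors are within $1/12$ in total variation.

Then every policy has, for some assignment of types to arms,
$$\mathcal R(T)\ge c\min\{N\phi_n,\ K(g_T-g_n)\}-2zK\phi_T.$$

The theorems are stated under Assumptions 1–3.

**Theorem 1.** (Regret without an oracle) For every symmetric and monotone $u$, EqUCB satisfies
$$\mathcal R(T)=\widetilde O\big(B\sqrt{NKT}+BN^{1-\alpha}(KT)^\alpha\big).$$

**Theorem 2.** (Regret with smoothness) Let $s>1$ and $\beta=\min\{1/2,s(1-\alpha)\}$.

- (a) For additive $u$, ExEC with Rule A and $n_0=\lceil\tau^{1/(\alpha+\beta)}\rceil$ satisfies $\mathcal R(T)=\widetilde O(N^{1-\rho}(KT)^\rho)$.
- (b) For any known $u$, ExEC with Rule B and $n_0=\lceil(T/N)^{1/(\alpha+\beta)}\rceil$ satisfies $\mathcal R(T)=\widetilde O(BKN^{1-\rho}T^\rho)$.

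For $s=1$, both bounds hold for the policy that always maximizes $u(S,\bar r_S)+W(S)$.

**Theorem 3.** (Lower bound) Let $u$ be additive and $N\ge2K$. For all $\alpha\in(0,1)$, $s\ge1$ and $d\ge1$, every policy has $\mathcal R(T)\ge cN^{1-\rho}(KT)^\rho$ on some instance.

**Theorem 4.** (Unknown super arm reward or horizon) Let $N=2K$ and $T\ge C$. There are noiseless arms with affine maps $h_i$, known to the agent, such that:

- (a) There are two symmetric and monotone rewards with $B=1$ such that every policy has $\mathcal R(2T)\ge cKT^\alpha$ under one of them.
- (b) For additive $u$ and an integer $k_0$ depending only on $\alpha$, every policy that is not told the horizon has $\max\{\mathcal R(T),\mathcal R(k_0T)\}\ge cKT^\alpha$.

**Dependence on $\alpha$ and $s$.** Theorems 2 and 3 give three regimes.

| Feedback strength | Exponent $\rho$ | What limits the learner |
|---|---|---|
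| $\alpha\le\frac12$ | $\frac12$ | ordinary sampling noise |
| $\frac12<\alpha\le1-\frac1{2s}$ | $\frac{2\alpha}{2\alpha+1}$ | noise in the extrapolation |
| $1-\frac1{2s}<\alpha<1$ | $\frac{\alpha}{\alpha+s(1-\alpha)}$ | roughness of $h_i$ at unvisited contexts |

For example, at $\alpha=3/4$ the regret grows as $T^{3/4}$ for Lipschitz maps and as $T^{3/5}$ for every $s\ge2$.

**Dependence on knowing $u$.** With fixed contexts, a symmetric and monotone reward need not be known, because the top $K$ arms are optimal for all such rewards. With self-updating contexts, $u$ determines whether a poor start is worth a better future. By Theorems 1 and 4, not knowing it raises the exponent at $\alpha=3/4$ and $s=2$ from $3/5$ to $3/4$.

## 5 Conclusion

Averaging rewards into contexts leaves the usual square-root rate intact up to feedback strength $1/2$. Beyond that point the minimax policy regret grows polynomially faster, at a rate set by the smoothness of the feedback.

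Several questions remain open. Theorem 2(b) exceeds the additive lower bound by a factor $K^{1-\rho}$. Our algorithms share no information between arms, so a common network or a cluster structure might replace $N$ by a smaller quantity. Finally, the lower bounds choose the noise law. In the middle regime they use Bernoulli rewards for $d\ge2$, but noise of varying size for $d=1$. We do not determine the rate for scalar contexts under one fixed noise distribution.

## References

- Arora, R.; Dekel, O.; and Tewari, A. 2012. Online bandit learning against an adaptive adversary: from regret to policy regret. *ICML*.
- Atalar, B.; and Joe-Wong, C. 2024. Neural combinatorial clustered bandits for recommendation systems. arXiv:2410.14586.
- Bercu, B. 2018. A martingale approach for the elephant random walk. *J. Phys. A*, 51.
- Bubeck, S.; Wang, T.; and Viswanathan, N. 2013. Multiple identifications in multi-armed bandits. *ICML*.
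- Carleman, T. 1932. Application de la théorie des équations intégrales linéaires aux systèmes d'équations différentielles non linéaires. *Acta Math.*, 59.
- Cella, L.; Pontil, M.; and Gentile, C. 2021. Best model identification: a rested bandit formulation. *ICML*.
- Goldenshluger, A.; and Nemirovski, A. 1997. Adaptive de-noising of signals satisfying differential inequalities. *IEEE Trans. Inf. Theory*, 43.
- Heidari, H.; Kearns, M.; and Roth, A. 2016. Tight policy regret bounds for improving and decaying bandits. *IJCAI*.
- Hill, B.; Lane, D.; and Sudderth, W. 1980. A strong law for some generalized urn processes. *Ann. Probab.*, 8.
- Hwang, T.; Chai, K.; and Oh, M. 2023. Combinatorial neural bandits. *ICML*.
- Jin, T. 2026. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.
- Lindner, D.; Heidari, H.; and Krause, A. 2021. Addressing the long-term impact of ML decisions via policy regret. arXiv:2106.01325.
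- Malik, D.; Li, Y.; and Singh, A. 2022. Complete policy regret bounds for tallying bandits. arXiv:2204.11174.
- Metelli, A. M.; Trovò, F.; Pirola, M.; and Restelli, M. 2022. Stochastic rising bandits. *ICML*.
- Qin, H.; and Zhang, C. 2026. Optimal and efficient contextual combinatorial semi-bandits with general function approximation. arXiv:2607.13686.
- Seznec, J.; Locatelli, A.; Carpentier, A.; Lazaric, A.; and Valko, M. 2019. Rotting bandits are no harder than stochastic ones. *AISTATS*.
- Shah, V.; Blanchet, J.; and Johari, R. 2018. Bandit learning with positive externalities. *NeurIPS*.
- Shanks, D. 1955. Non-linear transformations of divergent and slowly convergent sequences. *J. Math. and Phys.*, 34.
- Tang, W.; and Ho, C.-J. 2019. Bandit learning with biased human feedback. *AAMAS*.

## Appendix: Proofs

Define $a_0=0$, $a_1=1$ and $a_{m+1}=(1+\alpha/m)a_m$. From $(1+1/m)^\alpha\le1+\alpha/m\le e^{\alpha/m}$ and $\sum_{j<m}1/j\le\log(2m)$, we get
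$$m^\alpha\le a_m\le2m^\alpha.$$
Recall that $\alpha\ge1/2$ in Lemmas 1–4 and Theorems 1–2.

### Proof of Lemma 1

(a) The case $m=0$ is trivial. For $m\ge1$,
$$m(x_m-x^*)=\sum_{j=0}^{m-1}(h(x_j)-x^*)+M_m.$$
Hence $m\|x_m-x^*\|\le Y_m+\Lambda\sqrt m$, where $Y_m=1+\alpha\sum_{j=1}^{m-1}\|x_j-x^*\|$. It follows that
$$Y_{m+1}\le(1+\alpha/m)Y_m+\Lambda/\sqrt m.$$
Dividing by $a_{m+1}\ge\sqrt m$ gives $Y_{m+1}/a_{m+1}\le Y_m/a_m+\Lambda/m$. Thus $Y_m\le2m^\alpha(1+\Lambda\log(eT))$, and so $m\|x_m-x^*\|\le\kappa m^\alpha$.

(b) Since $w$ is nonincreasing, any $b$ plays of one arm contribute at most $B\sum_{j<b}w(j)\le3B\kappa b^\alpha$. Sum over arms and use the concavity of $b^\alpha$.

(c) We have $|\mu_{j+b+1}-\mu_{j+1}|\le\|x_{j+b}-x_j\|$. For $j<b$ this is at most $2w(j)$. For $j\ge b$, the identity
$$(j+b)(x_{j+b}-x_j)=\sum_{l=j}^{j+b-1}(h(x_l)-x_j)+M_{j+b}-M_j$$
bounds it by $2\kappa bj^{\alpha-2}+\Lambda\sqrt b/j$. Summing over $j\le T$ proves the claim. ∎

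### Proof of Lemma 2

*Step 1: removing the noise.* Let $\bar x$ solve $v\bar x'(v)=h(\bar x)-\bar x$ with $\bar x(n_0)=x_{n_0}$. Equivalently,
$$v\bar x(v)=n_0x_{n_0}+\int_{n_0}^vh(\bar x(t))\,dt.$$
A solution exists after extending $h$ to $\mathbb R^d$ by clipping its argument, and the display shows that it stays in the cube.

The step function $x_{\lfloor v\rfloor}$ satisfies the same integral equation with the extra term $M_m-M_{n_0}+(v-m)(x_m-h(x_m))$, where $m=\lfloor v\rfloor$. This term has norm at most $2\Lambda\sqrt v$. Subtracting the two equations, the quantity $X=\sup_{n_0\le v\le T}\|x_{\lfloor v\rfloor}-\bar x(v)\|$ satisfies $X\le\alpha X+2\Lambda/\sqrt{n_0}$. Hence $X\le C\epsilon$.

Set $\bar\mu_{j+1}=[h(\bar x(j))]_1$, $p(t)=\bar x(n_0e^t)-x^*$ and $\delta=\|p(0)\|\le\min\{1,w(n_0)\}$. Then
$$\dot p=h(x^*+p)-x^*-p.\tag{1}$$
Grönwall's inequality applied to $e^tp$ gives $\|p(t)\|\le\delta e^{-(1-\alpha)t}$. Together with $\|\dot p\|\le2\|p\|$, this proves (c).

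*Step 2: linearizing.* Let $J$ be the Jacobian of $h$ at $x^*$. Its operator norm is at most $\alpha$. By Taylor's theorem, $\dot p$ equals $(J-I)p$, plus terms of degrees $2,\dots,q$ in $p$ with bounded coefficients, plus $O(\delta^s)$.

Put $p_k=p^{\otimes k}$ for $1\le k\le q$. Monomials of degree above $q$ are $O(\delta^s)$, so the product rule gives
$$\dot p_k=\sum_{l=k}^q\mathbf A_{kl}\,p_l+O(\delta^s)$$
with constant bounded matrices $\mathbf A_{kl}$. The diagonal blocks satisfy $e^{t\mathbf A_{kk}}=(e^{t(J-I)})^{\otimes k}$, whose operator norm is at most $e^{-(1-\alpha)t}$.

Let $\mathbf A$ be the resulting block triangular $D\times D$ matrix. Let $\hat p=(\hat p_1,\dots,\hat p_q)$ solve $\dot{\hat p}=\mathbf A\hat p$ with $\hat p_k(0)=p_k(0)$. Variation of constants, applied for $k=q,q-1,\dots,1$ in turn, gives
$$\sup_{t\ge0}\|p_k-\hat p_k\|\le C\delta^s.$$
The differential equations then also give $\|\dot p_1-\dot{\hat p}_1\|\le C\delta^s$.

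*Step 3: the recurrence.* Define $f(n_0e^t)=\theta+[\hat p_1(t)]_1$. By (1), $[h(\bar x)]_1=\theta+[p+\dot p]_1$, so Steps 1 and 2 give (b).

Let $P$ be the characteristic polynomial of $e^{(\log2)\mathbf A}$. The diagonal blocks of this matrix have norm at most $\lambda$, so $P$ is stable. Doubling $v$ multiplies $\hat p$ by this matrix. By the Cayley–Hamilton theorem, $P(\mathsf E)f=P(1)\theta$. The derivative bounds hold because $\mathbf A$ and $\hat p$ are bounded. ∎

### Proof of Lemma 3

We first prove a stability property.

(∗) *If $P$ is stable, $|g|\le\gamma$ on $[n_0,2^Dn_0)$, and $|P(\mathsf E)g|\le\gamma$ on $[n_0,\infty)$, then $|g|\le2^D(1-\lambda)^{-D}\gamma$ on $[n_0,\infty)$.*

Let $\lambda_1,\dots,\lambda_D$ be the roots of $P$. Put $g_0=g$ and $g_k=(\mathsf E-\lambda_k)g_{k-1}$. For $k\le D$ we have $|g_{k-1}|\le2^D\gamma$ on $[n_0,2n_0)$. Also $g_{k-1}(2v)=\lambda_kg_{k-1}(v)+g_k(v)$. Induction over dyadic intervals gives
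$$\sup|g_{k-1}|\le\max\{2^D\gamma,\ \sup|g_k|/(1-\lambda)\}.$$
Since $|g_D|\le\gamma$, property (∗) follows.

Now take $P$ and $f$ from Lemma 2. For the analysis, set $\bar r=f$ beyond $T$. The absolute values of the coefficients of a stable polynomial sum to at most $2^D$. Hence $P(\mathsf E)\bar r$ is within $C\epsilon$ of a constant on all of $[n_0,\infty)$. Because $P$ is a candidate in the fit, the residual $g=Q(\mathsf E)\bar r-c_Q$ satisfies $|g|\le C\epsilon$ on $[n_0,2^Dn_0]$.

The operators $P(\mathsf E)$ and $Q(\mathsf E)$ commute, so
$$P(\mathsf E)g=Q(\mathsf E)P(\mathsf E)\bar r-P(1)c_Q$$
is everywhere within $C\epsilon$ of a constant. Its value at $n_0$ involves $g$ only on $[n_0,2^Dn_0]$, so that constant is $O(\epsilon)$. By (∗), $|g|\le C\epsilon$ everywhere.

Next, $\bar r-\hat r$ vanishes on $[n_0,2^Dn_0)$ and satisfies $Q(\mathsf E)(\bar r-\hat r)=g$. Applying (∗) to $Q$ gives $|\bar r-\hat r|\le C\epsilon$. Thus $|\hat r-f|\le C\epsilon$ everywhere.

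Finally, let $\ell=\lceil\log n\rceil$, and let $\Pi$ be the Taylor polynomial of degree $\ell$ of $t\mapsto f(je^t)$ at $0$. Its error on $[0,1]$ is at most $C^{\ell+1}/(\ell+1)!=O(1/n)$. Hence $|\Pi_j-\Pi|\le C\epsilon$ on $[0,1]$. Markov's inequality for polynomials gives $|\Pi_j'(0)-\Pi'(0)|\le C\ell^2\epsilon$. Since $\Pi(0)+\Pi'(0)=f(j)+jf'(j)$, Lemma 2(b) completes the proof. ∎

### Proof of Lemma 4

Let $(S_t^*)$ be a best schedule and let $T_0$ be the length of exploration. A *future mean* of arm $i$ is any $\mu_{i,j}$ with $m_i<j\le T$.

**Rule A.** The rule always keeps $1\le k\le|\mathcal U|$, and $m$ never decreases. Counts within $\mathcal U$ differ by at most one, and an accepted arm is played in every later round. Hence $m_i\le m+1$ for all $i\in\mathcal U$.

Let $\theta^\circ$ be the $K$-th largest equilibrium reward. Suppose that all arms accepted so far have $\theta_i>\theta^\circ$ and all discarded arms have $\theta_i<\theta^\circ$. Then $\theta^\circ$ is the $k$-th largest equilibrium reward in $\mathcal U$, so $|\hat\theta-\theta^\circ|\le w(m)$. Newly accepted arms therefore have $\theta_i>\theta^\circ+2w(m)$, and newly discarded arms have $\theta_i<\theta^\circ-2w(m)$. By induction and Lemma 1(a), after Step 2 of every round:

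- future means of accepted arms exceed $\theta^\circ+w(m)$;
- future means of discarded arms are below $\theta^\circ-w(m)$;
- undecided arms have $|\theta_i-\theta^\circ|\le6w(m)$, and fewer than $k$ of them have $\theta_i>\theta^\circ$.

Let $V_t$ be the reward of the hybrid schedule $S_1,\dots,S_t,S^*_{t+1},\dots,S^*_T$. Additive reward depends only on the final counts. So $V_{t-1}-V_t$ is a sum of one future mean for each arm of $S_t^*\setminus S_t$, minus one future mean for each arm of $S_t\setminus S_t^*$. The two sets have equal size, so we may subtract $\theta^\circ+w(m)$ from every one of these means.

In the first set, only undecided arms with $\theta_i>\theta^\circ$ then contribute positively, each at most $6w(m)$. In the second set, only undecided arms contribute positively, each at most $8w(m)$. Thus
$$V_{t-1}-V_t\le14\,k\,w(m).$$
Charge this amount to the $k$ undecided arms played in round $t$. Each has $m_i\le m+1\le n$, so
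$$V_0-V_{T_0}\le14N\Big(w(0)+\sum_{j<n}w(j)\Big)\le56\kappa Nn^\alpha.$$

The last hybrid may still use a discarded arm in a round after $T_0$. At least $K$ retained arms have $\theta_i\ge\theta^\circ$, so one of them is absent from that round. Its future means are at least $\theta^\circ-w(m)$, so substituting it does not lower the reward. Repeating this removes all discarded arms.

**Rule B.** Every exploration round plays an immature arm, so $T_0\le Nn$. Let $u^*=\max_Su(S,\theta_S)$. Lemma 1(a) gives
$$u^*\le I(S_t)\le u(S_t,\boldsymbol\mu_t)+4W(S_t)+\eta.$$
By Lemma 1(b), exploration earns at least $T_0u^*-CB\kappa KNn^\alpha$. Similarly, the last $T_0$ rounds of the best schedule earn at most $T_0u^*+CB\kappa KNn^\alpha$.

Follow exploration by $S_1^*,\dots,S^*_{T-T_0}$. This shifts the plays of arm $i$ by its exploration count $m_i$. By Lemma 1(c), the shift costs at most $CB\kappa\sum_im_i^\alpha\le CB\kappa N(Kn)^\alpha$. The resulting schedule is therefore within $CB\kappa KNn^\alpha$ of the best.

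It remains to remove the arms that were immature when exploration stopped. Below, maturity, $I$ and $W$ refer to that moment. Replace the future means of mature arms by the numbers $\bar\mu$ of Lemma 2. This changes the value of any continuation by at most $CBKT\epsilon$.

Let $S^\dagger$ be the mature maximizer of $I$, and let $\omega=BKw(n_0)$. By Lemmas 1(a) and 2(c), in any later round an immature $S$ is worth at most $I(S)-\eta+2\omega$. In the same round $S^\dagger$ is worth at least $I(S^\dagger)-4\omega$.

Replace the *last* immature super arm of the continuation by $S^\dagger$. This gains at least $\eta-6\omega$ in that round. It shifts the later plays of at most $2K$ mature arms by one position, which costs at most $4\omega/(1-\alpha)$ by Lemma 2(c). Since $\eta=10\omega/(1-\alpha)$, there is no net loss. Repeat until only mature super arms remain. ∎

### Proof of Lemma 5

Realized rewards and conditional means have the same expected total under any policy. Put $\Gamma=g_T-g_n$ and $\Psi(m)=\phi_m-m\phi_T/T$. By (ii),
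$$\frac{\phi_{m+1}}{m+1}\le\Big(1-\frac{1-\alpha}{m+1}\Big)\frac{\phi_m}{m}.\tag{2}$$
Hence $\Psi\ge0$ on $[0,T]$. Moreover $\Psi(m)\ge c_1\phi_n$ for $n\le m\le3T/4$, where $c_1=1-e^{-(1-\alpha)/4}$.

Let the set $G$ of good arms have size $K-1$ or $K$, and let $m_i$ be the final counts. Compare the policy with always playing a fixed super arm that contains $G$. Since $\sum_i\phi_{m_i}=K\phi_T+\sum_i\Psi(m_i)$, condition (i) gives
$$\mathcal R_G+2zK\phi_T\ \ge\ \tfrac12\,\mathbb E_G\sum_i\Psi(m_i)+\Gamma\,\mathbb E_G\#\{i\in G:m_i\le n\}.\tag{3}$$

Call an arm *short* if $m_i\le n$. At most $4K/3\le2N/3$ arms have $m_i>3T/4$. Each remaining arm is either short and plain, or contributes at least $\min\{c_1\phi_n/2,\Gamma\}$ to (3). If some $G$ of size $K-1$ has at most $N/6$ short plain arms in expectation, the claim follows.

Otherwise, choose $G$ of size $K-1$ and $i\notin G$ uniformly at random. Under $G$, arm $i$ is short with probability at least $1/6$. This event depends on the feedback of arm $i$ only through its first $n$ entries. By (iii), it has probability at least $1/12$ under $G\cup\{i\}$. The pair $(G\cup\{i\},i)$ is a uniform $K$-set with a uniform element. So the right side of (3), averaged over $K$-sets, is at least $K\Gamma/12$. ∎

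### Proof of Theorem 1

Work on $\mathcal E$. Let $u^*$ be the value of $u$ at the $K$ largest equilibrium rewards. Each round of any schedule earns at most $u^*+W(S_t)$.

Each EqUCB index is at least $\theta_i$ and within $3w(m_i)$ of the arm's current mean. In sorted order, the $K$ largest indices dominate the $K$ largest equilibrium rewards. Hence each round of EqUCB earns at least $u^*-3W(S_t)$. Lemma 1(b) gives $\mathcal R(T)\le12B\kappa N^{1-\alpha}(KT)^\alpha+B$. ∎

### Proof of Theorem 2

By Lemma 3, optimizing the forecast loses at most $CBKT\epsilon\log^2n$ against the best continuation on retained arms. We have $\epsilon=\widetilde O(n^{-\beta})$ and $\rho=\alpha/(\alpha+\beta)$.

By Lemma 4, the regret is $\widetilde O(Nn^\alpha+KTn^{-\beta})$ under Rule A and $\widetilde O(BK(Nn^\alpha+Tn^{-\beta}))$ under Rule B. Substituting $n_0$ gives (a), and gives (b) when $T\ge N$. For $T<N$, (b) follows from $\mathcal R(T)\le BKT$.

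For $s=1$ we have $\rho=\alpha$. The proof of Theorem 1 then applies to the stated policy, with $u^*=\max_Su(S,\theta_S)$. ∎

### Proof of Theorem 3

We prove a bound $cN\tau^{\rho'}$ for each of the three terms $\rho'$ in the definition of $\rho$. It suffices to treat $d=1$, since constant coordinates can be appended. Part 1 covers bounded $\tau$, so Parts 2 and 3 may assume that $\tau$ is large. Note that $\tau\le T/2$.

**Part 1: exponent $1/2$.** This is the standard argument for stationary arms. Let plain and good arms have Bernoulli rewards with means $1/2$ and $1/2+\Delta$, where $\Delta=1/(18\sqrt\tau)$.

Suppose $\mathcal R_G\le\Delta KT/4$ for every good set $G$ of size $K-1$. The expected number of plays outside $G$ is $T+\mathcal R_G/\Delta$. So a uniform $i\notin G$ has, on average,
$$\mathbb E_Gm_i\le\frac{(1+K/4)T}{N-K+1}\le\min\Big\{\frac{5T}8,\frac{5\tau}2\Big\}.$$
The divergence per play is at most $4\Delta^2$. By Pinsker's inequality, making $i$ good changes the law of the history by at most $\Delta\sqrt{5\tau}\le1/8$ on average. A good arm in a uniform good set of size $K$ is therefore played at most $3T/4$ times on average. In either case some instance has regret at least $\Delta KT/4=\sqrt{NKT}/72$.

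The other two parts start from the **rising arm**, with $h_0(x)=\frac12+\alpha(x-\frac12)$ and $x_0=\frac14$. Without noise, its first $m$ plays earn $m/2-\alpha a_m/4$, and its contexts increase.

**Part 2: exponent $\alpha/(\alpha+\beta')$, where $\beta'=s(1-\alpha)$.** There is no noise. Let $C_1$ be a large integer, and set
$$n=\lfloor\tau^{1/(\alpha+\beta')}/C_1\rfloor,\qquad\delta=\frac{\alpha a_n}{4n}.$$
Since $\alpha+\beta'\ge1$, we have $C_1n\le T/2$. Good arms are rising arms. Plain arms use the map
$$h=h_0-b,\qquad b(x)=c_2\big(x-\tfrac12+\delta\big)_+^s.$$
For a small enough constant $c_2\le1-\alpha$, this map has slope in $[0,\alpha]$ and satisfies Assumption 2. The rising arm reaches context $1/2-\delta$ at play $n$, so both types produce the same first $n$ rewards.

We have $h(x)\ge x$ at $x=1/2-\delta/2$, and $h(1/2)\le1/2$. So the plain equilibrium $\theta$ lies in $[1/2-\delta/2,\,1/2]$. Let $x_m$ be the plain contexts and put $\phi_m=m(\theta-x_m)$. Then $\phi_{m+1}-\phi_m=\theta-h(x_m)\in[0,\alpha\phi_m/m]$, and $\phi_n\ge n\delta/2\ge cn^\alpha$.

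Let $g_m$ be the good arm's cumulative advantage. Then $g_n=0$ and $g_{m+1}=(1+\alpha/m)g_m+b(x_m)$, so $g$ is nondecreasing. By (2), for large $C_1$ we have $\theta-x_m\le\delta/4$ whenever $m\ge C_1n$. For these $m$, $b(x_m)\ge c_2(\delta/4)^s$. Thus $g_T\ge cTn^{-\beta'}$. Lemma 5 with $z=0$ gives regret at least
$$cN\min\{n^\alpha,\tau n^{-\beta'}\}\ge cN\tau^{\alpha/(\alpha+\beta')}.$$

**Part 3: exponent $2\alpha/(2\alpha+1)$.** We may assume $\alpha>1/2$. Set
$$n=\lceil\tau^{2/(2\alpha+1)}\rceil,\quad\sigma=\frac{1-\alpha}4,\quad\sigma_j=\sigma\Big(\frac jn\Big)^{\alpha/2},\quad\Delta=\frac\sigma{40}\sqrt{\frac{1-\alpha}n}.$$
Plain arms use $h_0$ and good arms use $h_0+\Delta$. The noise must hide $\Delta$ without creating lucky arms for the learner to exploit, so it starts small.

Let $U_j$ be independent with density $\cos^2(\pi t/2)$ on $[-1,1]$. Write $\xi_j$ for the noise of play $j$, and put $Z_m=\sum_{j\le m}\xi_j/a_j$. Set $\xi_j=\sigma_jU_j$ if $j\le n$ and $|Z_l|\le2n^{1/2-\alpha}$ for all $l<j$. Otherwise set $\xi_j=0$. All rewards lie in $[0,1]$.

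Solving the linear recursion, the first $m$ plays earn
$$\frac m2-\frac{\alpha a_m}4+g_m\mathbf 1\{\text{good}\}+a_mZ_m,\qquad g_m=\Delta a_m\sum_{j\le m}\frac1{a_j}.$$
The increments of $g$ are at least $\Delta$. The increments of $Z$ are at most $n^{-\alpha/2}\le n^{1/2-\alpha}$ in absolute value, so $|Z_m|\le3n^{1/2-\alpha}$. For large $\tau$, conditions (i) and (ii) therefore hold with $\phi_m=\alpha a_m/4$ and $z=24n^{1/2-\alpha}$.

To check (iii), note that $\sum_{j\le n}\sigma_j^2/a_j^2\le n^{1-2\alpha}/16$. By Kolmogorov's inequality, the noise is switched off early with probability at most $1/64$ under each type.

Consider the process without early switching. The residuals $y_j-h_0(x_{j-1})$ determine the feedback. They are independent, and equal $\sigma_jU_j$ for a plain arm and $\Delta+\sigma_jU_j$ for a good arm. The square root of the density of $U_j$ has a derivative of squared $L^2$ norm $\pi^2/4$. So the Hellinger distance between the two laws is at most
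$$\Big(\sum_{j\le n}\frac{\pi^2\Delta^2}{4\sigma_j^2}\Big)^{1/2}\le\frac\pi{80}.$$
The total variation in (iii) is thus at most $2/64+\pi/80<1/12$.

Both $N\phi_n$ and $K(g_T-g_n)$ are at least $cKTn^{-1/2}$. Meanwhile
$$2zK\phi_T\le CKTn^{-1/2}(n/T)^{1-\alpha},$$
and $n/T\le n/\tau\to0$ as $\tau\to\infty$. Lemma 5 gives regret at least $cKTn^{-1/2}\ge cN\tau^{2\alpha/(2\alpha+1)}$.

For $d\ge2$, Bernoulli rewards suffice in this part. Take
$$h(x)=\big(\tfrac12-\tfrac\alpha4[x]_2+\Delta\mathbf 1\{\text{good}\},\ \alpha[x]_2\big),\qquad\Delta=\frac1{20\sqrt n},$$
with a noiseless second coordinate that starts at $1$. The conditional means sum to $m/2-\alpha a_m/4+\Delta m\mathbf 1\{\text{good}\}$. Pinsker's inequality gives (iii), and Lemma 5 applies with $z=0$. ∎

### Proof of Theorem 4

Take $K$ noiseless rising arms. Their means $\mu_m=\frac12-\frac\alpha4(a_m-a_{m-1})$ increase, and $\frac12-\mu_m\sim c_0m^{\alpha-1}$ for some $c_0>0$. The other $K$ arms always pay $v_0=\mu_T$. For large $T$ and integers $k\ge2$,
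$$\sum_{m\le T/2}(v_0-\mu_m)\ge cT^\alpha,\qquad\sum_{m\le T}(v_0-\mu_m)\le CT^\alpha,\qquad\sum_{T<m\le kT}(\mu_m-v_0)\ge c(k-1)T^\alpha.$$

We use rewards of the form $u=\sum_{i\in S}\psi(\mu_i)$ with $\psi$ nondecreasing. Let $F(m)=\sum_{j\le m}(\psi(\mu_j)-\psi(v_0))$. This function is convex. Up to a constant, the total reward is the sum of $F(m_i)$ over the rising arms. We define two scenarios for each claim.

- For (a), the horizon is $T'=2T$. Scenario I has $\psi(v)=c_3\min\{v,v_0\}$ for a small constant $c_3$. Scenario II adds $(v-v_0)_+$ to this function.
- For (b), $\psi(v)=v$. Scenario I has horizon $T$. Scenario II has horizon $T'=k_0T$ for a large $k_0$.

In Scenario I, $F$ is nonincreasing up to the horizon, and $F(m)\le-cT^\alpha$ for $m\ge T/2$. In Scenario II, $F(T')\ge cT^\alpha$, and convexity gives $F(m)\le mF(T')/T'$.

The two scenarios produce identical observations during the first $T$ rounds. Let $X$ be the number of rising arms played at least $T/2$ times in those rounds. If $\mathbb EX\ge K/2$, the regret in Scenario I is at least $cKT^\alpha$. Otherwise, at least $K/2$ rising arms in expectation end Scenario II with $m_i\le T'-T/2$. Each of them loses at least $F(T')T/(2T')\ge cT^\alpha$ against being played in every round. ∎

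### Theoretical Results from Other Works

Besides Grönwall's inequality and the Cayley–Hamilton theorem, we used the following standard facts.

- *Azuma–Hoeffding.* A sum of $m$ martingale differences, each lying in a predictable interval of length one, exceeds $\Lambda\sqrt m$ in absolute value with probability at most $2e^{-2\Lambda^2}$.
- *Markov.* A polynomial $\Pi$ of degree at most $\ell$ satisfies $\sup_{[0,1]}|\Pi'|\le2\ell^2\sup_{[0,1]}|\Pi|$.
- *Kolmogorov.* A mean-zero martingale satisfies $\mathbb P(\max_{m\le n}|Z_m|>a)\le\mathbb EZ_n^2/a^2$.
- *Pinsker.* $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. For two stationary bandits that differ in one arm, the divergence between histories is that arm's expected number of plays times its divergence per play.
- *Hellinger distance.* The distance $\|\sqrt p-\sqrt{p'}\|_2$ between densities $p$ and $p'$ bounds their total variation, and its square is subadditive over products. If $p'$ is $p$ shifted by $a$ and $\sqrt p$ is absolutely continuous, the distance is at most $|a|$ times the $L^2$ norm of the derivative of $\sqrt p$.
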